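\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\header}[1]{\medskip\noindent\textbf{#1}}

\title{Clipping Partial Sums: A Short Proof of the Bidirectional Bound\\
for Effective Resistance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider local estimation of the \emph{effective resistance} (ER) between
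nodes $s$ and $t$ of an unweighted undirected graph with $m$ edges, given by
adjacency lists. Cui, Wang and Wei showed that the random-walk series for ER,
truncated at length $L$, can be estimated within absolute error $\epsilon$, with
high probability, in time
$\tilde O(\min\{L^{7/3}/\epsilon^{2/3},\,L^3/(\epsilon^2d^2),\,mL\})$, where $d$
is the smaller of the degrees of $s$ and $t$. We give a short, self-contained
proof of this bound using a different algorithm. It evaluates the series by
Horner's rule, sets aside a bounded part of each partial sum, and recovers these
parts with random walks. Correctness follows from one telescoping sum and
Hoeffding's inequality, and the running time from a second telescoping sum. The
proof works for every $L\ge1$ and improves $L^{7/3}$ to $L^{5/3}$. The
corresponding bound for untruncated ER follows on connected non-bipartite graphs
with a known spectral bound; for that problem a faster, more involved algorithm
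is already known.
\end{abstract}

\section{Introduction}

Effective resistance (ER) measures how well two nodes of a graph are connected.
It supplies the sampling weights in spectral sparsification~\cite{SS} and enters
the analysis of electrical-flow algorithms for maximum flow~\cite{CKMST}. In a
connected graph with adjacency matrix $\A$ and degree matrix $\D$, it is
\[
 R(s,t)=(e_s-e_t)^\top(\D-\A)^+(e_s-e_t).
\]
Following Peng et al.~\cite{PLYG}, many local algorithms expand $R(s,t)$ in the
$\ell$-step transition probabilities $p^{(\ell)}(u,v)$ of the simple random
walk, and estimate the \emph{$L$-truncated ER}
\begin{equation}\label{eq:RL}
 R_L(s,t)=\sum_{\ell=0}^{L}\left(
 \frac{p^{(\ell)}(s,s)}{d(s)}-\frac{p^{(\ell)}(s,t)}{d(t)}
 -\frac{p^{(\ell)}(t,s)}{d(s)}+\frac{p^{(\ell)}(t,t)}{d(t)}\right).
\end{equation}
The main result of Cui, Wang and Wei~\cite{CWW} is that, for any given $L$, this
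quantity can be estimated within absolute error $\epsilon$, with high
probability, in time
\begin{equation}\label{eq:old}
 \tilde O\left(\min\left\{\frac{L^{7/3}}{\epsilon^{2/3}},\
 \frac{L^3}{\epsilon^2d^2},\ mL\right\}\right),
 \qquad d=\min\{d(s),d(t)\}.
\end{equation}

\header{Motivation.}
Their algorithm, BiSPER, approximates each \emph{term} of~\eqref{eq:RL} by local
push. A residue left at one step affects all later terms, so the correction to
be sampled is a double sum over pairs of times. BiSPER maintains binary indexed
trees to evaluate that sum. Kwok, Wei and Yang~\cite{KWY} removed the trees by
changing the sampling scheme, while keeping essentially the same bidirectional
algorithm. We avoid the double sum altogether.

\subsection{Our Contributions}

We approximate the \emph{partial sums} of the series, so that each residue
enters the answer exactly once. This gives a short proof of~\eqref{eq:old}, with
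a better exponent. For every unweighted undirected graph without isolated nodes,
every pair $s,t$ and every $L\ge1$, our algorithm estimates $R_L(s,t)$ within
$\epsilon$, with probability at least $1-p_f$, in worst-case time
\[
 \tilde O\left(\min\left\{\frac{L^{5/3}}{\epsilon^{2/3}},\
 \frac{L^3}{\epsilon^2d^2},\ mL\right\}\right)
\]
in the adjacency-list model (Theorems~\ref{thm:correct} and~\ref{thm:time}). One
procedure gives all three terms, through three values of one parameter. The only
external result used is Hoeffding's inequality.

As in~\cite{CWW}, an estimate of $R(s,t)$ follows when the graph is connected
and non-bipartite and a spectral bound is supplied (Corollary~\ref{cor:full}).
We do not claim the fastest algorithm for $R(s,t)$; see
Section~\ref{sec:pagerank}. Our theorems concern the new algorithm, not the
BiSPER implementation.

\section{Preliminaries}

\header{Notations.}
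Let $G=(V,E)$ be an unweighted undirected graph with $m$ edges and no isolated
nodes. Write $d(v)$ for the degree of $v$, $e_v$ for its indicator vector, and
$u\sim v$ for adjacency. Throughout,
\[
 d=\min\{d(s),d(t)\},\qquad K=L+1,\qquad \Lambda=\ln(2/p_f).
\]

\header{Problem Definition.}
\begin{definition}[Truncated ER Estimation]
The input consists of query access to $G$, the number $m$, nodes $s,t$, an
integer $L\ge0$, an error $\epsilon>0$ and a failure probability $p_f\in(0,1]$.
The output $\hat R$ must satisfy
$\Pr(|\hat R-R_L(s,t)|<\epsilon)\ge1-p_f$.
\end{definition}

An \emph{operation} is a step of real arithmetic, a degree or neighbor query, a
draw of a uniformly random neighbor, or a dictionary access. Vectors are stored
as dictionaries in which missing entries are zero. Dictionary accesses cost
logarithmic time with balanced search trees, and the other operations have unit
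cost, so $T$ operations take $O(T\log(T+2))$ time. The notation $\tilde O$ hides
this logarithm, powers of $\Lambda$, and an additive constant.

\subsection{Probabilistic Interpretation}

The matrix $\Q=\D^{-1}\A$ averages a vector over neighbors, and
$(\Q^\ell)_{uv}=p^{(\ell)}(u,v)$. Thus a simple random walk $X_0,X_1,\dots$
started at $v$ satisfies $\E[x(X_\ell)]=(\Q^\ell x)(v)$ for every fixed vector
$x$. Put
\[
 f=\frac{e_s}{d(s)}-\frac{e_t}{d(t)},\qquad g=\sum_{\ell=0}^L\Q^\ell f .
\]
Then $\|f\|_\infty\le1/d$, and definition~\eqref{eq:RL} reads
\begin{equation}\label{eq:g}
 R_L(s,t)=g(s)-g(t).
\end{equation}

\subsection{Key Techniques}

\header{Bidirectional Methods.}
Local push~\cite{ACL} propagates the large entries of a vector and leaves small
\emph{residues} behind. A bidirectional method~\cite{BL,LBG} estimates the
effect of the residues with random walks. We follow this plan.

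\header{Monte Carlo Sampling.}
We use the following standard bound.
\begin{lemma}[Hoeffding's Inequality~\cite{Hoeffding}]\label{lem:hoeffding}
If $\bar Z$ is the mean of $N\ge1$ independent random variables with values in
$[-B,B]$, where $B>0$, then
$\Pr(|\bar Z-\E\bar Z|\ge\epsilon)\le2\exp(-N\epsilon^2/(2B^2))$.
\end{lemma}

\section{Related Works}

Table~\ref{tab:time} collects the bounds most relevant to ours.

\subsection{Transition-Probabilities-Based Methods}

Peng et al.~\cite{PLYG} estimate the terms of~\eqref{eq:RL} by sampling. Yang
and Tang~\cite{YT} reduce the cost and accumulate values along each sampled
walk, as we also do. Cui, Wang and Wei~\cite{CWW} add the layered push of
Banerjee and Lofgren~\cite{BL} to obtain~\eqref{eq:old}. Yang et al.~\cite{YLLW}
use a bidirectional method for relative error. Kwok, Wei and Yang~\cite{KWY}
derive the first two terms of~\eqref{eq:old}, for $R(s,t)$, from two general
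theorems on diagonally dominant systems. Theirs is the simplest earlier
treatment that we know.

\subsection{PageRank-Based Methods}\label{sec:pagerank}

Cui, Wei and Yang~\cite{CWY} reduce $R(s,t)$ to powers of the PageRank operator,
approximate these by successive calls to a push primitive, and sample the
residues. This improves the exponent $7/3$ even with classical push. With an
accelerated primitive built on nearly-linear-time solvers, they obtain a term
$\gamma^{-4/3}\epsilon^{-2/3}$, where $\gamma$ is a lower bound on the spectral
gap. They also prove nearly tight query bounds. For $R(s,t)$ their running time
is better than ours. Their theorem is stated for $R(s,t)$, rather than for
$R_L(s,t)$ at a prescribed $L$.

\subsection{Thresholded Diffusions}

Our deterministic iteration is not new. For a nonnegative source it is the
odometer recursion of the divisible sandpile of Levine and Peres~\cite{LP}, with
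capacities proportional to degrees; see~\cite[Lemma~3.1]{BPS}. It is also the
undamped analogue of the soft-thresholding iteration of Fountoulakis et
al.~\cite{FRSCM} for $\ell_1$-regularized PageRank. Bounding the explored volume
by the mass left at active nodes is an idea used in~\cite{FRSCM} and~\cite{CWY}.
What we add is the use of \emph{all the intermediate residues} of this iteration
in an unbiased estimator of the truncated series.

\begin{table}[t]
\centering
\caption{Running times, up to logarithmic factors.}\label{tab:time}
\smallskip
\begin{tabular}{lcl}
\toprule
\textbf{Method} & \textbf{Target} & \textbf{Query Time}\\
\midrule
Peng et al.~\cite{PLYG} & $R_L$ & $L^4\epsilon^{-2}$\\
Yang and Tang~\cite{YT} & $R_L$ & $L^3(\epsilon d)^{-2}$\\
Cui, Wang and Wei~\cite{CWW} & $R_L$ &
 $\min\{L^{7/3}\epsilon^{-2/3},\ L^3(\epsilon d)^{-2},\ mL\}$\\
Kwok, Wei and Yang~\cite{KWY} & $R$ &
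 $\min\{\gamma^{-7/3}\epsilon^{-2/3},\ \gamma^{-3}(\epsilon d)^{-2}\}$\\
Cui, Wei and Yang~\cite{CWY} & $R$ &
 $\min\{\gamma^{-4/3}\epsilon^{-2/3},\ \gamma^{-3}(\epsilon d)^{-2},\ m\}$\\
\midrule
This paper & $R_L$ &
 $\min\{L^{5/3}\epsilon^{-2/3},\ L^3(\epsilon d)^{-2},\ mL\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Our Approach}

\subsection{High Level Idea}

Horner's rule computes $g$ by applying $x\mapsto f+\Q x$ to the zero vector $K$
times. To keep the vectors sparse, in each round we set aside up to $\rho$, in
absolute value, at every node, and propagate only the excess. Since the amounts
set aside are small, few random walks are needed to recover their contribution.
Algorithm~\ref{alg} gives the details.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Clip-and-Walk$(G,s,t,L,\epsilon,p_f,\rho)$}\label{alg}
\lIf{$\epsilon>2K/d$}{\Return $0$}
$q_{-1}\gets0$\;
\For{$k=0,1,\dots,L$}{
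 $x\gets f+\Q q_{k-1}$\;
 $r_k\gets\max\{-\rho,\min\{\rho,x\}\}$ entrywise, \quad $q_k\gets x-r_k$\;
}
$N\gets\lceil8K^2\rho^2\Lambda/\epsilon^2\rceil$\;
\For{$i=1,\dots,N$}{
 Draw fresh random walks $X_0,\dots,X_L$ from $s$ and $Y_0,\dots,Y_L$ from $t$\;
 $Z_i\gets\sum_{k=0}^L\bigl(r_k(X_{L-k})-r_k(Y_{L-k})\bigr)$\;
}
\Return $\hat R=q_L(s)-q_L(t)+\frac1N\sum_{i=1}^NZ_i$, omitting the last term if
$N=0$\;
\end{algorithm}

\subsection{Push Phase}

Round $k$ splits the new vector into an excess $q_k$ and a residue $r_k$:
\begin{equation}\label{eq:step}
 q_k+r_k=f+\Q q_{k-1}.
\end{equation}
By the definition of clipping, $|r_k(v)|\le\rho$ at every node, and wherever
$q_k(v)\ne0$ we have $r_k(v)=\rho\operatorname{sign}q_k(v)$.

To form the right side of~\eqref{eq:step}, start from $f$. For each $u$ with
$q_{k-1}(u)\ne0$ and each $v\sim u$, add $q_{k-1}(u)/d(v)$ to entry $v$. Only
the entries so touched, and those at $s$ and $t$, need clipping. The whole phase
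therefore uses $O(K+W)$ operations, where
\[
 W=\sum_{k=0}^L\ \sum_{u:\,q_k(u)\ne0}d(u).
\]

\subsection{Monte Carlo Phase}

The residue $r_k$ has missed the last $L-k$ multiplications by $\Q$, so a walk
reads it at step $L-k$. Each step of a walk makes one dictionary lookup, and the
phase uses $O(NK)$ operations.

\subsection{Theoretical Analysis}

\begin{theorem}[Correctness]\label{thm:correct}
For every $\rho\ge0$, the output of Algorithm~\ref{alg} satisfies
\[
 \Pr\bigl(|\hat R-R_L(s,t)|<\epsilon\bigr)\ge1-p_f .
\]
\end{theorem}

\begin{theorem}[Running Time]\label{thm:time}
Let
\[
 T=\min\left\{\frac{K^{5/3}\Lambda^{1/3}}{\epsilon^{2/3}},\
 \frac{K^3\Lambda}{\epsilon^2d^2},\ mK\right\}.
\]
Take $\rho=(\epsilon^2/(K^2\Lambda))^{1/3}$, $\rho=1/d$ or $\rho=0$, according
as the first, second or third term attains the minimum. Then every execution of
Algorithm~\ref{alg} uses $O(1+T)$ operations.
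\end{theorem}

The proofs are in Appendices~\ref{app:correct} and~\ref{app:time}. Together the
theorems imply~\eqref{eq:old}. The passage to $R(s,t)$ uses the truncation bound
of~\cite{PLYG,YT}, which we reprove in Appendix~\ref{app:full}.

\begin{corollary}[Untruncated ER]\label{cor:full}
Let $G$ be connected and non-bipartite. Suppose we are given $\lambda\in(0,1)$
such that every eigenvalue of $\Q$ other than $1$ lies in $[-\lambda,\lambda]$.
Put
\[
 \Lmax=\max\left\{1,\left\lceil\log_{1/\lambda}
 \frac{2\,(1/d(s)+1/d(t))}{\epsilon(1-\lambda)}\right\rceil\right\}.
\]
Then $R(s,t)$ can be estimated within $\epsilon$, with probability at least
$1-p_f$, in time
$\tilde O(\min\{\Lmax^{5/3}/\epsilon^{2/3},\,\Lmax^3/(\epsilon^2d^2),\,m\Lmax\})$.
\end{corollary}

\subsection{Comparison with Earlier Proofs}

In our notation, layered push injects $f$ only once and then splits
$q_k+r_k=\Q q_{k-1}$. Its correction to $g$ is
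\[
 \sum_{j+k\le L}\Q^jr_k,\qquad\text{whereas ours is}\qquad
 \sum_{k\le L}\Q^{L-k}r_k .
\]
This has three consequences.
\begin{itemize}
\item There are no prefix sums of residues to maintain, as in~\cite{CWW}, and no
 replacement sampling scheme is needed, as in~\cite{KWY}.
\item A sample has magnitude $O(L\rho)$ rather than $O(L^2\rho)$, while the push
 cost remains $O(L/\rho)$. This accounts for the exponent $5/3$. The same bound
 on the samples also gives the term $L^3/(\epsilon^2d^2)$, which previously had
 its own concentration argument.
\item The analysis consists of summing~\eqref{eq:step} over $k$ twice: once
 after multiplying by $\Q^{L-k}$, and once after taking norms. It needs neither
 an invariant for arbitrary push sequences nor a comparison of residues with
 transition probabilities.
\end{itemize}
Compared with~\cite{CWY}, the argument has no reduction to PageRank, no inner
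push routine and no linear-system solver.

\section{Conclusion}

Clipping the partial sums of the random-walk series gives the running-time bound
of Cui, Wang and Wei by an elementary argument, and lowers the exponent of $L$
in its first term from $7/3$ to $5/3$. We have not evaluated the algorithm
experimentally.

\appendix

\section{Proof of Theorem~\ref{thm:correct}}\label{app:correct}

\begin{proof}
Since $\Q$ averages, $\|g\|_\infty\le K\|f\|_\infty\le K/d$. By~\eqref{eq:g},
the answer $0$ is correct when $\epsilon>2K/d$.

Otherwise, multiply~\eqref{eq:step} by $\Q^{L-k}$ and sum over $k=0,\dots,L$.
The $q$-terms telescope and $q_{-1}=0$, so
\begin{equation}\label{eq:identity}
 q_L+\sum_{k=0}^L\Q^{L-k}r_k=g .
\end{equation}
If $\rho=0$, the residues vanish and the output is exactly $g(s)-g(t)$. Let
$\rho>0$. The residues are deterministic, so
\[
 \E Z_i=\sum_{k=0}^L\bigl((\Q^{L-k}r_k)(s)-(\Q^{L-k}r_k)(t)\bigr),
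\]
and~\eqref{eq:identity} gives $\E\hat R=g(s)-g(t)=R_L(s,t)$. The $Z_i$ are
independent and $|Z_i|\le2K\rho$. By Lemma~\ref{lem:hoeffding}, the failure
probability is at most $2\exp(-N\epsilon^2/(8K^2\rho^2))\le2e^{-\Lambda}=p_f$.
\end{proof}

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}

\begin{lemma}[Push Cost]\label{lem:push}
For every $\rho\ge0$, we have $\rho W\le2K$.
\end{lemma}
\begin{proof}
Let $\|x\|=\sum_vd(v)|x(v)|$. Then $\|f\|\le2$, and since $G$ is undirected,
\[
 \|\Q x\|\le\sum_v\sum_{u\sim v}|x(u)|=\|x\|.
\]
The vectors $q_k$ and $r_k$ never have opposite signs at a node,
so~\eqref{eq:step} gives
\[
 \|q_k\|+\|r_k\|=\|f+\Q q_{k-1}\|\le2+\|q_{k-1}\| .
\]
Summing over $k$ yields $\sum_k\|r_k\|\le2K$. Finally, $|r_k(u)|=\rho$ wherever
$q_k(u)\ne0$, so $\rho W\le\sum_k\|r_k\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
If $\epsilon>2K/d$, the algorithm stops at once. Otherwise
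$K/\epsilon\ge d/2\ge1/2$. As $\Lambda\ge\ln2$, each of the three terms defining
$T$ is then $\Omega(K)$. The number of operations is
\[
 O(K+W+NK)=O\bigl(K+W+K^3\rho^2\Lambda/\epsilon^2\bigr),
\]
so it remains to bound the last two summands.
\begin{itemize}
\item For $\rho=(\epsilon^2/(K^2\Lambda))^{1/3}$, Lemma~\ref{lem:push} gives
 $W\le2K/\rho$, and both $K/\rho$ and $K^3\rho^2\Lambda/\epsilon^2$ equal
 $K^{5/3}\Lambda^{1/3}/\epsilon^{2/3}$.
\item For $\rho=1/d$, we have $\|f\|_\infty\le\rho$, so every $q_k$ is zero by
 induction. Hence $W=0$, and the last summand is $K^3\Lambda/(\epsilon^2d^2)$.
\item For $\rho=0$, the last summand is zero, and $W\le2mK$ because the degrees
 sum to $2m$.\qedhere
\end{itemize}
\end{proof}

\section{Proof of Corollary~\ref{cor:full}}\label{app:full}

\begin{proof}
Put $\Sm=\D^{-1/2}\A\D^{-1/2}$ and $y=\D^{-1/2}(e_s-e_t)$, so that
$R_L(s,t)=\sum_{\ell=0}^Ly^\top\Sm^\ell y$. The matrix $\Sm$ is symmetric and
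similar to $\Q$. Its eigenspace for the eigenvalue $1$ is spanned by
$\D^{1/2}\mathbf1$, which is orthogonal to $y$. Hence
$\|\Sm^\ell y\|_2\le\lambda^\ell\|y\|_2$.

The series $z=\D^{-1/2}\sum_{\ell\ge0}\Sm^\ell y$ therefore converges, and it
satisfies $(\D-\A)z=e_s-e_t$. So $z$ differs from $(\D-\A)^+(e_s-e_t)$ by a
constant vector, and $R(s,t)=z(s)-z(t)=\sum_{\ell\ge0}y^\top\Sm^\ell y$. For
$L=\Lmax$ this gives
\[
 |R(s,t)-R_L(s,t)|\le\frac{\lambda^{L+1}}{1-\lambda}
 \left(\frac1{d(s)}+\frac1{d(t)}\right)\le\frac\epsilon2 .
\]
Now apply Theorems~\ref{thm:correct} and~\ref{thm:time} with $L=\Lmax$ and error
$\epsilon/2$.
\end{proof}

\end{document}
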